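# Main Effect Factor Models Identified by Piecewise Monotone L-Statistics: Entropy and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cen, Liu and Lam (2025) identify the main effects of a matrix factor model by a function of the user's choice, and give upper bounds for weighted averages and quantiles. We determine the statistical cost of this choice when the function is a weighted sum of order statistics whose weights have a bounded number of monotone pieces. For $p\times q$ matrices with independent standard Gaussian noise, the row identification adds a term of exact order $\mathcal H^2/(q\log p)$ to the minimax risks of the grand mean and the row effects. Here $\mathcal H$ is an entropy-type distance between the weights and the uniform weights. The result holds for every series length, and the weights may depend on $p$. In particular, the rate $\log(p)/q$ is optimal for every quantile. An average of $m$ consecutive order statistics allows the rate $1/q$ for the row effects if and only if $\log(p/m)=O(\sqrt{\log p})$. Our estimator improves on the original one by a factor that reaches $\log p$. It keeps its rate, in probability, under heteroskedastic sub-Gaussian noise when $\log p\asymp\log q$ and bounds on the variances and the factor rank are known. An example shows that the restriction on the number of pieces cannot be dropped.

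## 1 Introduction

Matrix factor models describe panels indexed by two attributes, such as states and industries (Wang, Liu and Chen, 2019). The main effect factor model of Lam and Cen (2024) separates additive row and column effects from a low-rank interaction. It writes the observed $p\times q$ matrices as

$$
X_t=\mu_t\mathbf 1_p\mathbf 1_q^\top+\alpha_t\mathbf 1_q^\top+\mathbf 1_p\beta_t^\top+C_t+E_t,\qquad C_t=A_rF_tA_c^\top,\qquad t=1,\dots,T. \tag{1.1}
$$

**Related literature and motivation.** Cen, Liu and Lam (2025) replace the sum-to-zero restriction on $\alpha_t$ by $g(\alpha_t)=0$ for a general shift-varying function $g$, which we call the *anchor*. Their Theorem 3 bounds the squared error of the grand mean by $O_P\{1/(pq)\}$ for the average, and by $O_P\{\log(p)/q+\log(q)/p\}$ for quantiles. Trimmed means, Winsorized means, tail averages and smoothed quantiles are also valid anchors. We ask which rates they allow, and whether the original estimator attains them.

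The question reduces to estimating a weighted sum of the *ordered* coordinates of $\theta$ from $Y\sim N(\theta,I_p)$. Nonsmooth functionals were studied by Lepski, Nemirovski and Spokoiny (1999) and by Cai and Low (2011). The latter obtain root risk of order $(\log p)^{-1/2}$ for $p^{-1}\sum_i|\theta_i|$. That functional is additive over coordinates, whereas ours is not.

The closest lower bounds concern vectors with many tied coordinates. Consider the average of $m\le p/2$ consecutive order statistics.

- For the lowest $m$ values, Carpentier et al. (2021) imply a root risk of order at least $\log^2(p/m)/\log^{3/2}p$.
- For the central $m\ge\sqrt p$ values, Kotekal and Gao (2024) imply order at least $\log^{-1/2}(em^2/p)$.

At $m\asymp pe^{-\sqrt{\log p}}$ both bounds are of order $(\log p)^{-1/2}$. We show that the true order is one. The order $\sqrt{\log p}$ at $m=1$ follows from classical sparse detection arguments (Baraud, 2002), and we do not claim it as new.

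On the constructive side, Wasserstein deconvolution (Dedecker and Michel, 2013; Rigollet and Weed, 2019) requires moment or support bounds. Applied to such an average, it loses a factor $p/m$ where we lose $\log(ep/m)$. Hall and Lahiri (2008), Dattner, Reiß and Trabs (2016) and Wang et al. (2022) estimate latent quantiles under regularity conditions on the latent distribution. Main effects need not satisfy any such condition.

**Contributions and organization.** We give matching upper and lower bounds for all weights with at most $K$ monotone pieces, with constants depending only on $K$. The table shows the order of $q$ times the worst-case risk for the grand mean. The noise is Gaussian, the column effects sum to zero, and the row anchor averages $m$ consecutive order statistics.

| Number of order statistics | Original estimator | Minimax |
|---|---|---|
| $1\le m\le p^{1-\varepsilon}$, with $\varepsilon>0$ fixed | $\log p$ | $\log p$ |
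| $m\asymp pe^{-\sqrt{\log p}}$ | $\sqrt{\log p}$ | $1$ |
| $m=\lfloor p/2\rfloor$ | $1$ | $1/\log p$ |

Our estimator combines deconvolution kernels (Stefanski and Carroll, 1990) with the variational formula for tail averages (Rockafellar and Uryasev, 2002). Our lower bound uses moment matching, as in the papers above, and perturbations without low frequencies, as is standard in deconvolution. Its new ingredient is a pair of priors that moves a prescribed block of order statistics undetectably. The block can be slid along the ranks, and blocks of different sizes can be moved at once.

Section 2 defines the anchors and estimators. Section 3 states the results, and Section 4 concludes. Proofs are in the supplement.

**Notations.** We write $[p]=\{1,\dots,p\}$ and $M_p=I_p-p^{-1}\mathbf 1_p\mathbf 1_p^\top$. Intervals of ranks contain only integers. The coordinates of $x\in\mathbb R^p$ in decreasing order are $x_{[1]}\ge\dots\ge x_{[p]}$, and their absolute values in decreasing order are $x_1^*\ge\dots\ge x_p^*$. For $I\subset[p]$, put $x(I)=\sum_{i\in I}x_i$ and $S_I(x)=\sum_{i\in I}x_{[i]}$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and total variation for measures, with probability measures having norm one. Constants $c,C>0$ are absolute unless they carry subscripts.

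## 2 Model and Estimation

### 2.1 Identification by weighted order statistics

For $w\in\mathbb R^p$, let $g_w(x)=\sum_iw_ix_{[i]}$. If $\sum_iw_i=1$, then $g_w(x+c\mathbf 1_p)=g_w(x)+c$. Theorem 1 of Cen, Liu and Lam (2025) then shows that the following condition identifies (1.1).

**(IC1)** (Identification). *We have $A_r^\top\mathbf 1_p=0$, $A_c^\top\mathbf 1_q=0$ and $g_w(\alpha_t)=g_{w'}(\beta_t)=0$, where $w\in\mathbb R^p$ and $w'\in\mathbb R^q$ each sum to one and $p,q\ge2$. The parameters $\mu_t,\alpha_t,\beta_t$ are nonrandom and otherwise unrestricted.*

Put $v=w-p^{-1}\mathbf 1_p$ and $v'=w'-q^{-1}\mathbf 1_q$. We measure the distance of the row anchor from the average by the norm

$$
\mathcal H(v)=\sum_{i=1}^p v_i^*\log\frac{ep}{i}.
$$

Define $\mathcal H(v')$ with $q$ in place of $p$. For nonnegative weights, $\mathcal H(v)$ is essentially the relative entropy $\mathrm{KL}(w)=\sum_iw_i\log(pw_i)$:

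$$
\mathrm{KL}(w)-1\le\mathcal H(v)\le2\,\mathrm{KL}(w)+5. \tag{2.1}
$$

Fix $t$, and let $Y=q^{-1/2}X_t\mathbf 1_q$ and $Y'=p^{-1/2}X_t^\top\mathbf 1_p$. Let $\bar X$ be the average entry of $X_t$. Denote by $\theta,\theta',\bar\mu$ the same quantities computed from $X_t-E_t$. By (IC1), $q^{-1/2}\theta$ is a shift of $\alpha_t$, so the average coordinate of $\alpha_t$ is $-q^{-1/2}g_v(\theta)$. Hence

$$
\alpha_t=\frac{M_p\theta-g_v(\theta)\mathbf 1_p}{\sqrt q},\qquad
\mu_t=\bar\mu+\frac{g_v(\theta)}{\sqrt q}+\frac{g_{v'}(\theta')}{\sqrt p}. \tag{2.2}
$$

The original estimators $\tilde\alpha_t,\tilde\mu_t$ are obtained by substituting $Y,Y',\bar X$ in (2.2).

### 2.2 Parameter estimation

Fix $\gamma\in(0,1/2]$ and put $B=\{(\gamma/2)\log p\}^{1/2}$. For Gaussian noise we take $\gamma=1/2$.

**Estimation of a block of order statistics.** Let $I=(k,k+m]$. If $m\le p^{1-\gamma/4}$, call $I$ *short* and set $\widehat S_I=S_I(Y)$.

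Otherwise call $I$ *long*, and put $s=\lceil\log(ep/m)\rceil+1$. Let $U$ have density proportional to $(\sin u/u)^{2s}$, and let $\xi=2sU/B$. Define

$$
\phi(x)=\mathbb E(x+\xi)_+,\qquad
\psi=\sum_{l\ge0}\frac{(-1/2)^l}{l!}\,\phi^{(2l)},\qquad
\widehat G(x)=\sum_{i=1}^p\psi(Y_i-x),
$$

$$
\widehat S_I=\inf_x\{(k+m)x+\widehat G(x)\}-\inf_x\{kx+\widehat G(x)\}.
$$

For a general set of ranks, sum these estimators over its maximal intervals.

**Estimation of grand mean and main effects.** Put

$$
\hat g_v(Y)=\int_0^\infty\big(\widehat S_{\{i:v_i>x\}}-\widehat S_{\{i:v_i<-x\}}\big)\,dx, \tag{2.3}
$$

which is a finite sum. Our estimators are

$$
\hat\alpha_t=\frac{M_pY-\hat g_v(Y)\mathbf 1_p}{\sqrt q},\qquad
\hat\mu_t=\bar X+\frac{\hat g_v(Y)}{\sqrt q}+\frac{\hat g_{v'}(Y')}{\sqrt p}. \tag{2.4}
$$

Unlike $\tilde\alpha_t$, the estimator $\hat\alpha_t$ need not itself satisfy the identifying restriction. The column effects are treated symmetrically.

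**Adjustment for unequal variances.** Suppose that $\operatorname{rank}C_t\le k_0$. Let $R$ be $M_pX_tM_q$ minus its rank-$k_0$ truncated singular value decomposition, and put $\hat\sigma_i^2=q^{-1}\sum_jR_{ij}^2$. With independent standard normal variables $\zeta_i$, set

$$
Y_i^\sharp=Y_i+\{1-\min(\hat\sigma_i^2,1/2)\}^{1/2}\zeta_i.
$$

The *adjusted* estimators replace $\hat g_v(Y)$ in (2.4) by $\hat g_v(Y^\sharp)$, and likewise for the columns.

## 3 Assumptions and Theoretical Results

### 3.1 Assumptions

A vector has *at most $K$ monotone pieces* if its index set splits into at most $K$ intervals on each of which it is monotone.

**(W1)** (Shape of the weights). *Both $w$ and $w'$ have at most $K$ monotone pieces, with $K$ fixed.*

**(N1)** (Gaussian noise). *The entries of $E_1,\dots,E_T$ are independent standard normal variables, independent of the common components.*

**(N2)** (General noise). *We have $E_t=E_t^{(1)}+E_t^{(2)}$ with $\sum_{i,j}|E^{(2)}_{t,ij}|=O_P(1)$. The entries of $E_t^{(1)}$ are independent, centered and uniformly sub-Gaussian. Their variances are at most $1/2$ and bounded away from zero. The rank of $C_t$ is at most a known constant $k_0$.*

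Unimodal weights satisfy (W1) with $K=2$. These include quantiles, trimmed means and tail averages. Negative weights are allowed.

Assumption (N1) is a special case of the noise assumptions (E1)–(E3) of Cen, Liu and Lam (2025), so our lower bounds apply to their model. Conversely, their assumptions with a uniform sub-Gaussian constant give the noise in (N2), after rescaling by a known bound on the variances.

### 3.2 Theoretical results

For any $v\in\mathbb R^p$ and $Y\sim N(\theta,I_p)$, define

$$
r(v)=\inf_{\hat g}\sup_{\theta\in\mathbb R^p}\big[\mathbb E\{\hat g(Y)-g_v(\theta)\}^2\big]^{1/2}.
$$

**Theorem 1** (Contrasts of ordered normal means). *Let $p\ge2$, and let $v\in\mathbb R^p$ sum to zero and have at most $K$ monotone pieces. Then*

$$
c_K\frac{\mathcal H(v)}{\sqrt{\log p}}\le r(v)\le\sup_\theta\big[\mathbb E\{\hat g_v(Y)-g_v(\theta)\}^2\big]^{1/2}\le C_\gamma K\frac{\mathcal H(v)}{\sqrt{\log p}}.
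$$

The rate depends on the sizes of the weights and not on their positions. The theorem also covers measures of the spread of $\theta$, such as its interquartile range and Gini mean difference.

Let $\mathcal R_\mu$ and $\mathcal R_\alpha$ be the minimax risks for the losses $(\hat\mu_t-\mu_t)^2$ and $p^{-1}\|\hat\alpha_t-\alpha_t\|^2$. The supremum is over all parameters satisfying (IC1), and the estimators may use all $T$ matrices.

**Theorem 2** (Minimax rates). *Under (IC1), (W1) and (N1), for every $T$ and $t\in[T]$,*

$$
\mathcal R_\mu\asymp\frac1{pq}+\frac{\mathcal H(v)^2}{q\log p}+\frac{\mathcal H(v')^2}{p\log q},\qquad
\mathcal R_\alpha\asymp\frac1q+\frac{\mathcal H(v)^2}{q\log p}, \tag{3.1}
$$

*with constants depending only on $K$. The estimators (2.4) attain these rates. The lower bounds hold even if the common components are known.*

**Corollary 1** (Averages of consecutive order statistics). *Assume (IC1) and (N1). Let $w'=q^{-1}\mathbf 1_q$, let $w$ be uniform on any interval of $m$ ranks, and put $h=m^{-1}\log\binom pm$. Then*

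$$
\mathcal R_\mu\asymp\frac1{pq}+\frac{h^2}{q\log p},\qquad
\mathcal R_\alpha\asymp\frac1q+\frac{h^2}{q\log p}.
$$

*If $m\le p/2$, then $h\asymp\log(ep/m)$, and the worst-case risks of $\tilde\mu_t$ and $\tilde\alpha_t$ are both of order $\log(ep/m)/q$.*

The corollary shows how far the original rates can be improved.

1. The rate $\log(p)/q$ is optimal for every quantile, and remains so after averaging $p^{1-\varepsilon}$ adjacent order statistics. The improvement for central quantiles suggested by Cen, Liu and Lam (2025) therefore needs an extra assumption, such as the sparsity they mention.
2. The row effects can be estimated at rate $1/q$ exactly when $\log(p/m)=O(\sqrt{\log p})$. For $m\le p/2$, the original estimator needs $m\asymp p$.
3. The grand mean keeps the rate $1/(pq)$ exactly when $O(\sqrt{p/\log p})$ order statistics are trimmed.
4. For $m\le p/2$, the risk of $\tilde\mu_t$ exceeds the minimax risk by a factor of order $\log p/\log(ep/m)$.

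The gain does not rely on exactly Gaussian noise.

**Theorem 3** (Rates under general noise). *Assume (IC1), (W1) and (N2), and let $p,q\to\infty$ with $q\ge p^{2\gamma}$ and $p\ge q^{2\gamma}$. For each $t$, the losses of the adjusted estimators are $O_P$ of the corresponding right-hand sides in (3.1).*

Finally, some restriction like (W1) is necessary.

**Proposition 1** (Oscillating weights). *There are probability vectors $w\in\mathbb R^p$ such that $v=w-p^{-1}\mathbf 1_p$ satisfies $\mathcal H(v)=O(\log\log p)$ and $\liminf_{p\to\infty}r(v)\ge1/8$.*

## 4 Concluding Remarks

All the anchors considered here identify the model, but their statistical costs differ. For weights with boundedly many monotone pieces, the single number $\mathcal H(v)$ determines the cost under Gaussian noise. The original estimator is rate optimal for narrow windows of ranks and can be improved for wide ones.

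We have not determined sharp constants or the best dependence on $K$. Proposition 1 shows that a formula for arbitrary weights must involve more than $\mathcal H(v)$.

# Supplementary materials

## A Technical Proofs

Write $Z=Y-\theta$. We repeatedly use that sorting is a contraction in both $\ell_1$ and $\ell_\infty$. Lemmas A.1–A.3 are stated and proved in Section A.2.

### A.1 Proof of theorems

**Proof of Theorem 1, upper bound.** We first show that every interval $I=(k,k+m]$ satisfies

$$
\big[\mathbb E\{\widehat S_I-S_I(\theta)\}^2\big]^{1/2}\le C_\gamma\frac{m\log(ep/m)}{\sqrt{\log p}}. \tag{A.1}
$$

If $I$ is short, the error is at most $m\|Z\|_\infty$. Since $\log(ep/m)\ge(\gamma/4)\log p$, this gives (A.1).

Let $I$ be long, and put $G(x)=\sum_i\phi(\theta_i-x)$. Let $Q$ be the decreasing quantile function, on $(0,p)$, of the measure $\sum_i\operatorname{Law}(\theta_i+\xi)$. Then $G(x)=\int_0^p\{Q(u)-x\}_+du$, and consequently

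$$
\inf_x\{jx+G(x)\}=\int_0^jQ(u)\,du,\qquad 0\le j\le p.
$$

Put $\delta=6s/B$, and define $Q_0$ like $Q$, with $\xi1\{|\xi|\le\delta\}$ in place of $\xi$. Then $|Q_0(u)-\theta_{[\lceil u\rceil]}|\le\delta$ almost everywhere. By Lemma A.1(i),

$$
\int_0^p|Q-Q_0|\le p\,\mathbb E\big(|\xi|1\{|\xi|>\delta\}\big)\le m\delta.
$$

It follows that

$$
|\widehat S_I-S_I(\theta)|\le2m\delta+2\|\widehat G-G\|_\infty.
$$

By Lemma A.1(iii), the last term has $L^2$ norm at most $C(1+B)^{3/2}p^{1/2+\gamma/4}$. This is at most $C_\gamma m/\sqrt{\log p}$, because $m>p^{1-\gamma/4}$ and $\gamma\le1/2$. This proves (A.1).

Formula (2.3) returns $g_v(\theta)$ when each $\widehat S_I$ is replaced by $S_I(\theta)$. At level $x$ it involves at most $2K$ intervals, each of length at most $n(x)=\#\{i:|v_i|>x\}$. Also $m\log(ep/m)\le\sum_{i\le m}\log(ep/i)$. Minkowski's inequality therefore bounds the root risk by

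$$
\frac{2KC_\gamma}{\sqrt{\log p}}\int_0^\infty\sum_{i\le n(x)}\log\frac{ep}i\,dx=\frac{2KC_\gamma\mathcal H(v)}{\sqrt{\log p}}.\qquad\square
$$

**Proof of Theorem 1, lower bound.** Write $r=r(v)$ and

$$
\Gamma=r\sqrt{\log p}+\|v\|_1.
$$

Changing the sign of $v$ leaves $r$ unchanged. So does reversing its order, by the substitution $\theta\mapsto-\theta$. Lemma A.2 gives $\|v\|\le12r$, which proves the result for bounded $p$. We may thus assume that $p$ exceeds a constant depending on $K$.

*Step 1: a single interval.* We prove that

$$
\Omega:=\max_I|v(I)|\log\frac{ep}{|I|}\le C\Gamma, \tag{A.2}
$$

where $I$ ranges over nonempty intervals. Let $I=(k,k+m]$ and $x=\log(p/m)$. After reversing the order if necessary, $k\le p/2$. If $x\le20$, the quantity being maximized is at most $21\|v\|_1$.

Suppose next that $m\le p^{9/20}$, and put $a=\sqrt{\log p}/5$. Take a vector with $k$ coordinates equal to $a$ and the others zero. Compare it with the prior that raises $m$ uniformly chosen zero coordinates to $a$. The functional changes by exactly $a\,v(I)$. The overlap $O$ of two independent choices is hypergeometric, so

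$$
1+\chi^2=\mathbb Ee^{a^2O}\le\Big\{1+\frac{m(e^{a^2}-1)}{p-k}\Big\}^m\le\exp(2p^{-3/50}).
$$

The distance between the two data laws is at most $\sqrt{\chi^2}$, which tends to zero. Lemma A.2 gives

$$
|v(I)|\log(ep)\le Cr\sqrt{\log p}\qquad\text{whenever }|I|\le p^{9/20}. \tag{A.3}
$$

It remains to treat $m>p^{9/20}$ and $x>20$. Apply Lemma A.3 with this $m$, with $s=\lfloor x/4\rfloor\ge x/5$, and with $J=[p]$. Here $n=6^sm\le pe^{-x/2}\le p/8$. We have $\sum_u|D(u)|\le3am\|v\|_1$, and there are at least $p/2$ admissible shifts $u$. Combining the resulting bound on $\min_u|D(u)|$ with Lemma A.3(ii) gives

$$
\max_u|D(u)|\le Cr+6a\|v\|_1e^{-x}. \tag{A.4}
$$

Put $\ell=\lfloor\max(p^{9/20},pe^{-4x})\rfloor$. If $x\ge(\log p)/8$, then $\sqrt m/\ell\le2p^{-1/80}$. Otherwise $\sqrt m/\ell\le2p^{-1/2}e^{7x/2}\le2p^{-1/16}$. In both cases $me^{-32s}/\ell\le2e^{-x}$. Lemma A.3(i) now yields

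$$
\frac1\ell\sum_{u=0}^{\ell-1}\big|D(k+u)-a\,v(I+u)\big|
\le a\|v\|_1\frac{\sqrt m+me^{-32s}}{\ell}\le Ca\|v\|_1e^{-x/80}.
$$

Each $v(I+u)-v(I)$ is a difference of two sums over intervals of length at most $\ell$. Using (A.4) and $a\ge c(1+x)/\sqrt{\log p}$, we obtain

$$
(1+x)|v(I)|\le2(1+x)\max_{|I'|\le\ell}|v(I')|+C\Gamma.
$$

If $\ell\le p^{9/20}$, the first term on the right is at most $C\Gamma$ by (A.3). Otherwise $\ell\le pe^{-4x}$, and that term is at most $2\Omega(1+x)/(1+4x)\le2\Omega/3$. Maximizing over $I$ gives $\Omega\le2\Omega/3+C\Gamma$, which proves (A.2).

*Step 2: all scales together.* We prove that

$$
\mathcal H(v)\le CK\,\Gamma. \tag{A.5}
$$

Split $[p]$ into at most $2K$ intervals on each of which $v$ is monotone and of one sign. Since $\mathcal H$ is a norm, it suffices to treat one such interval $(i_0,i_0+N]$. By symmetry, assume that $z_i=v_{i_0+i}$ satisfies $z_1\ge\dots\ge z_N\ge0$. Then $z_i\le\|v\|_1/i$. We must show that $\sum_iz_i\log(ep/i)\le C\Gamma$.

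Put $F(m)=\sum_{i\le m}z_i$ and $m_j=\lfloor Ne^{-2^j}\rfloor$. Let $j_*$ be the least integer $j\ge4$ with $2^j>(\log N)/5$. For $4\le j<j_*$, apply Lemma A.3 with

$$
m=m_j,\qquad s=2^{j-4},\qquad J_j=(i_0+m_{j+1},\,i_0+m_{j-1}].
$$

Denote the resulting quantities by $a_j,n_j,D_j$. For these $j$ we have $N\ge e^{5\cdot2^j}$, so

$$
m_{j+1}+n_j\le\frac{m_{j-1}}2,\qquad
\frac{\sqrt{m_j}+m_je^{-32s}}{m_{j+1}}\le Ce^{-2^j},\qquad
\frac{m_j}{m_{j-1}}\le Ce^{-2^{j-1}}.
$$

At the first and last admissible shifts in $J_j$, Lemma A.3(i) gives

$$
D_j(i_0+m_{j+1})\ge a_j\big\{F(m_j)-F(m_{j+1})-C\|v\|_1e^{-2^j}\big\},
$$

$$
|D_j(i_0+m_{j-1}-n_j)|\le3a_jm_j\frac{2\|v\|_1}{m_{j-1}}\le Ca_j\|v\|_1e^{-2^{j-1}}.
$$

The intervals $J_j$ with even $j$ are disjoint, as are those with odd $j$. Apply Lemma A.3(ii) to each family. Since $a_j\asymp2^j/\sqrt{\log p}$ and $\sum_j2^je^{-2^{j-1}}<\infty$,

$$
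\sum_{4\le j<j_*}2^j\{F(m_j)-F(m_{j+1})\}\le C\Gamma. \tag{A.6}
$$

Now write $\log(ep/i)=\log(ep/N)+\log(N/i)$. Since $\log(N/i)\le2^j$ for $i>m_j$,

$$
\sum_{i\le N}z_i\log\frac{ep}i\le F(N)\log\frac{ep}N+16\|v\|_1+\sum_{4\le j<j_*}2^{j+1}\{F(m_j)-F(m_{j+1})\}+F(m_{j_*})\log N.
$$

The first term is at most $\Omega$. The last term vanishes if $m_{j_*}=0$. Otherwise it is at most $5\Omega$, because $\log N\le5\cdot2^{j_*}\le5\log(p/m_{j_*})$. Thus (A.2) and (A.6) give (A.5).

*Step 3: removing $\|v\|_1$.* Fix $\varepsilon\in(0,1/2)$, to be chosen in terms of $K$. Apply Lemma A.3 with $s=1$, $m=\lfloor\varepsilon p/6\rfloor\ge16$ and $J=[p]$. Then $n\le\varepsilon p$ and $\bar d:=\sum_id_i\ge am/2$, so $\|d\|_1\le6\bar d$. Put

$$
\tau=\sum_{i\le n}v_i^*\le\frac{\mathcal H(v)}{\log(1/\varepsilon)}.
$$

For $k\le p-n$,

$$
\Big|\frac1{\bar d}\sum_{u=0}^{k-1}D(u)-v([k])\Big|=\Big|\sum_{i=1}^n\frac{d_i}{\bar d}\big\{v([k]+i-1)-v([k])\big\}\Big|\le12\tau.
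$$

Lemma A.3(ii) gives $|D(u)-D(0)|\le Cr$. Therefore

$$
\big|v([k])-kD(0)/\bar d\big|\le12\tau+C_\varepsilon r\sqrt{\log p},\qquad k\le p-n.
$$

Because $v$ sums to zero, $|v([k])|\le\tau$ for $k\ge p-n$. Taking $k=p-n$ in the last display thus bounds $(p-n)|D(0)|/\bar d$. We conclude that $\max_k|v([k])|\le C\tau+C_\varepsilon r\sqrt{\log p}$.

Summing over the at most $2K$ intervals of constant sign gives

$$
\|v\|_1\le\frac{CK\,\mathcal H(v)}{\log(1/\varepsilon)}+C_\varepsilon Kr\sqrt{\log p}.
$$

Insert this in (A.5), and choose $\varepsilon$ so that the coefficient of $\mathcal H(v)$ on the right is at most $1/2$. Then $\mathcal H(v)\le C_Kr\sqrt{\log p}$. $\square$

**Proof of Theorem 2.** Under (N1), $Y\sim N(\theta,I_p)$, $Y'\sim N(\theta',I_q)$ and $\bar X\sim N(\bar\mu,1/(pq))$. The upper bounds follow from (2.2) and Theorem 1.

For the lower bounds, set $\beta_t=0$, and fix the common components and the parameters at all other dates. Then $\theta=\sqrt q(\mu_t\mathbf 1_p+\alpha_t)$ ranges over $\mathbb R^p$, the statistic $Y$ is sufficient, and $\mu_t=g_w(\theta)/\sqrt q$. Hence $\mathcal R_\mu\ge r(w)^2/q$.

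Lemma A.2 gives $r(w)\ge\|w\|/12\ge p^{-1/2}/12$. Subtracting the average of $Y$ from an estimator shows that $r(v)\le r(w)+p^{-1/2}$. Thus $r(w)\ge c\{p^{-1/2}+r(v)\}$. Theorem 1 and the same argument for the columns give the bound on $\mathcal R_\mu$.

The loss for $\alpha_t$ splits orthogonally into the loss for $M_p\alpha_t=M_p\theta/\sqrt q$ and the loss for the average coordinate $-g_v(\theta)/\sqrt q$. Their minimax risks are $(p-1)/(pq)$ and $r(v)^2/q$. The risk $\mathcal R_\alpha$ is at least the larger of the two. $\square$

**Proof of Theorem 3.** We treat the rows and omit the index $t$. Put $\sigma_i^2=q^{-1}\sum_j\operatorname{Var}E^{(1)}_{ij}$. A $p\times q$ matrix with independent, centered, uniformly sub-Gaussian entries has norm $O_P(\sqrt{p+q})$ (Vershynin, 2018, Theorem 4.4.5). Hence $\|E\|=O_P(\sqrt{p+q})$.

Since $M_pXM_q=C_t+M_pEM_q$, the matrix $R-E$ has rank at most $2k_0+2$ and norm at most $4\|E\|$. So $\|R-E^{(1)}\|_F=O_P(\sqrt{p+q})$. With $\check\sigma_i^2=q^{-1}\sum_j(E^{(1)}_{ij})^2$, we obtain

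$$
\sum_i|\hat\sigma_i-\check\sigma_i|\le\sqrt{p/q}\,\|R-E^{(1)}\|_F=O_P(p^{1-\gamma}),\qquad
\sum_i|\check\sigma_i^2-\sigma_i^2|=O_P(p/\sqrt q).
$$

The function $\{1-\min(\sigma^2,1/2)\}^{1/2}$ is Lipschitz both in $\sigma$ and in $\sigma^2$. Replacing $\hat\sigma_i$ by $\sigma_i$ therefore changes $Y^\sharp$ by $O_P(p^{1-\gamma})$ in $\ell_1$.

By the mean central limit theorem (Goldstein, 2010), a sum of independent centered variables $W_j$ with total variance $\sigma^2$ is within Wasserstein distance $\sigma^{-2}\sum_j\mathbb E|W_j|^3$ of $N(0,\sigma^2)$. Apply this to $q^{-1/2}\sum_jE^{(1)}_{ij}$, independently for each row, at a cost of $O(q^{-1/2})$ per row. The contribution of $E^{(2)}$ to $Y$ is $O_P(q^{-1/2})$ in $\ell_1$. On an enlarged probability space there is thus $Z^\circ\sim N(0,I_p)$ with

$$
\|Y^\sharp-\theta-Z^\circ\|_1=O_P(p^{1-\gamma}).
$$

By Lemma A.1(ii), $\widehat S_I$ is $2p^{\gamma/4}$-Lipschitz in $\ell_1$ for long $I$. Replacing $Y^\sharp$ by $\theta+Z^\circ$ changes it by $O_P(p^{1-3\gamma/4})=O_P(|I|/\sqrt{\log p})$, simultaneously for all long $I$. After this replacement, (A.1) applies. For all short $I$, the error is at most $|I|\,\|Y^\sharp-\theta\|_\infty=O_P(|I|\sqrt{\log p})$.

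Integrating over levels as before gives $\hat g_v(Y^\sharp)-g_v(\theta)=O_P\{\mathcal H(v)/\sqrt{\log p}\}$. Finally, $\bar X-\bar\mu=O_P\{(pq)^{-1/2}\}$ and $\|Z\|^2=O_P(p)$, so the result follows from (2.2). $\square$

### A.2 Auxiliary results and proofs

**Proof of (2.1).** Since $w_i^*\le1/i$, we have $\mathcal H(w)\ge1+\mathrm{KL}(w)$. The variational inequality for relative entropy gives

$$
\tfrac12\sum_iw_i^*\log(p/i)\le\mathrm{KL}(w)+\log\Big(p^{-1}\sum_i\sqrt{p/i}\Big)\le\mathrm{KL}(w)+\log2.
$$

It remains to use $|\mathcal H(v)-\mathcal H(w)|\le\mathcal H(p^{-1}\mathbf 1_p)\le2$. $\square$

**Proof of Corollary 1.** Direct summation gives $\mathcal H(v)\asymp\log(ep/m)$ for $m\le p/2$. For $m=p-k$ with $1\le k\le p/2$, it gives $\mathcal H(v)\asymp(k/p)\log(ep/k)$. Both quantities are of order $h$, and $\mathcal H(v)=h=0$ for $m=p$. Theorem 2 gives the minimax rates.

Let $m\le p/2$, and let $I$ be the support of $w$. Put $x=\{2\log(ep/m)\}^{1/2}$. Then

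$$
|S_I(Y)-S_I(\theta)|\le mx+\sum_i(|Z_i|-x)_+.
$$

Each summand has first and second moments at most $Cm/p$, so the sum has $L^2$ norm at most $Cm$. This gives the upper bound for the original estimators.

For the lower bound, assume by symmetry that at least $(p-m)/2$ ranks follow $I$. Send the coordinates preceding $I$ to $+\infty$, and set the other $N\ge(p+m)/2\ge3m/2$ coordinates to zero. The biases of $g_w(Y)$ and $g_v(Y)$ both tend to the expected average of the largest $m$ of $N$ standard normal variables. This is of order $\sqrt{\log(eN/m)}$. $\square$

**Proof of Proposition 1.** The construction is of the type used in population recovery (Polyanskiy, Suresh and Wu, 2017). Put $d=\lceil2\log p\rceil$, $A=16d^2$ and $n=8A^2$. Divide the ranks into $\lfloor p/n\rfloor$ consecutive blocks of length $n$ and a remainder. Let $w$ be uniform on the first ranks of the blocks. By (2.1), $\mathcal H(v)=O(\log\log p)$.

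Consider $f(x)=1-(1-x/n)^n$ on $[0,A]$. By Markov's polynomial inequality, a polynomial of degree $d$ within $1/8$ of $f$ would have derivative at most $9/64$. This contradicts $f(1)-f(0)\ge1-e^{-1}$. By duality, there are two probability measures on $[0,A]$ with the same first $d$ moments whose integrals of $f$ differ by at least $1/4$.

Independently in each block, draw $x$ from one of these measures, and then draw $n$ Bernoulli$(x/n)$ coordinates. Translate the blocks so that their order is fixed. The two resulting priors have expectations of $g_w$ differing by at least $1/4$, and $g_w$ stays in an interval of length one.

Given $x$, the likelihood ratio of an untranslated block relative to $N(0,I_n)$ is $\prod_i\{1+(x/n)(e^{Y_i-1/2}-1)\}$. Expanding it into orthogonal terms bounds the squared distance between the two data laws of a block by

$$
\sum_{j>d}\binom nj(e-1)^j(A/n)^{2j}\le\sum_{j>d}4^{-j}\le4^{-d}.
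$$

The full data laws are within $p2^{-d}\to0$ of each other. Lemma A.2 gives $\liminf r(w)\ge1/8$, and $r(v)\ge r(w)-p^{-1/2}$. $\square$

The lemmas below use Bernstein's inequality: if $f$ has Fourier transform supported in $[-B,B]$, then $\|f'\|_\rho\le B\|f\|_\rho$ for $1\le\rho\le\infty$.

**Lemma A.1.** *For a long interval of length $m$, with $\delta=6s/B$ and $G(x)=\sum_i\phi(\theta_i-x)$:*

*(i) $\mathbb E(|\xi|1\{|\xi|>\delta\})\le\delta m/p$;*

*(ii) $\|\psi'\|_\infty\le\|\psi''\|_1\le e^{B^2/2}=p^{\gamma/4}$;*

*(iii) $\mathbb E\|\widehat G-G\|_\infty^2\le Cp(1+B)^3e^{B^2}$ when $Y\sim N(\theta,I_p)$, uniformly in $\theta$.*

**Proof.** The integral of $(\sin u/u)^{2s}$ is at least $2(5/6)^{2s}$. Since $s\ge2$,

$$
\mathbb E(|U|1\{|U|>3\})\le\tfrac92(2/5)^{2s}\le5e^{-s}\le m/p.
$$

This gives (i).

The density $\phi''$ of $\xi$ has Fourier transform supported in $[-B,B]$, so $\|\phi^{(j+2)}\|_1\le B^j$ and $\|\phi^{(j+1)}\|_\infty\le B^j$ for $j\ge0$. Summing the series for $\psi$ gives (ii), together with $\psi'(-\infty)=0$. Bernstein's inequality further gives $\|\psi''\|_2^2\le Be^{B^2}$ and $\|\psi'''\|_2\le B\|\psi''\|_2$.

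The derivative bounds justify termwise Taylor expansion, which yields

$$
\mathbb E\psi(x+Z_1)=\sum_{l\ge0}\frac{\psi^{(2l)}(x)}{2^ll!}=\phi(x).
$$

Put $\Delta(x,z)=\psi(x+z)-\psi(x)-z\psi'(x)$. Then

$$
\widehat G(x)-G(x)=\sum_iZ_i\psi'(\theta_i-x)+\sum_i\{\Delta(\theta_i-x,Z_i)-\mathbb E\Delta(\theta_i-x,Z_i)\}.
$$

Order the coordinates so that $\theta$ decreases. The first sum is bounded by $\|\psi''\|_1\max_k|\sum_{i\le k}Z_i|$. By Doob's inequality, this has second moment at most $4pe^{B^2}$.

Call the second sum $W(x)$. Taylor's formula gives $\|\Delta(\cdot,z)\|_2\le z^2\|\psi''\|_2$ and $\|\partial_x\Delta(\cdot,z)\|_2\le z^2\|\psi'''\|_2$. The summands of $W$ are independent and centered, so

$$
\mathbb E\|W\|_\infty^2\le\mathbb E\big(\|W\|_2^2+\|W'\|_2^2\big)\le Cp(B+B^3)e^{B^2}.\qquad\square
$$

**Lemma A.2.** *Let $v\in\mathbb R^p$ and $r=r(v)$. Suppose that two priors have data laws $P_0,P_1$ with $\|P_1-P_0\|\le\tau$. Suppose also that $|g_v-g_0|\le A$ under both priors, for a constant $g_0$. Then*

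$$
|\mathbb E_1g_v-\mathbb E_0g_v|\le2r+\sqrt{2\tau}\,(r+A).
$$

*If $\tau\le1/2$ and $g_v$ is constant under each prior, its two values differ by at most $6r$. In particular, $\|v\|\le12r$.*

**Proof.** Let $\hat g$ have worst-case root risk $r'$. Then $|\mathbb E_j\hat g-\mathbb E_jg_v|\le r'$ for $j=0,1$. By the Cauchy–Schwarz inequality,

$$
|\mathbb E_1\hat g-\mathbb E_0\hat g|^2\le\|P_1-P_0\|\int(\hat g-g_0)^2\,d(P_0+P_1)\le2\tau(r'+A)^2.
$$

Let $r'$ decrease to $r$. For the second claim, take $A$ to be half the difference between the two values. For the last claim, with $v\ne0$, compare $\theta$ and $\theta+v/(2\|v\|)$, where $\theta_i=-2i$. $\square$

**Lemma A.3** (Moving blocks of order statistics). *There are absolute constants $c_0,p_0>0$ with the following property. Let $p\ge p_0$, let $m,s$ be positive integers with $n:=6^sm\le p$, and put $a=c_0s/\sqrt{\log p}$. There is $d\in\mathbb R^n$, depending only on $m,s,p$, such that:*

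*(i) $\sum_{i\le n}|d_i-a1\{i\le m\}|\le a(\sqrt m+me^{-32s})$, and hence $\|d\|_1\le3am$.*

*(ii) Given any $v\in\mathbb R^p$, put $D(u)=\sum_{i\le n}d_iv_{u+i}$. For an interval $J\subset[p]$ with $|J|\ge n$, call $u$ admissible if $(u,u+n]\subset J$. Let $\operatorname{osc}_JD$ be the maximum minus the minimum of $D$ over admissible $u$. If $J_1,J_2,\dots$ are disjoint intervals, each with its own pair $(m,s)$ and corresponding function $D_l$, then*

$$
\sum_l\operatorname{osc}_{J_l}D_l\le Cr(v).
$$

**Proof.** *Construction.* Chebyshev's extremal inequality gives $|P(a)|\le(3+\sqrt8)^s\sup_{[-a,0]}|P|$ for every polynomial $P$ of degree at most $s$. By the Hahn–Banach theorem, there is a signed measure $\rho$ on $[-a,0]$ with $\|\rho\|\le6^s$ such that $\kappa=\delta_a-\rho$ annihilates these polynomials. Here $\delta_a$ is a unit point mass.

Fix a real Schwartz function $V$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put

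$$
b=10\sqrt{\log p},\qquad V_b(x)=bV(bx),\qquad \eta=\kappa*V_b.
$$

Bernstein's inequality, applied to $V$ and $xV$, gives $\int(1+|x|)|V^{(j)}|\le C3^j$. Expand $V_b(x-y)$ in $y$ to order $s$, with integral remainder, and integrate against $\kappa$. Only the remainder survives. Since $ab=10c_0s$,

$$
\int(a+|x|)|\eta(x)|\,dx\le C6^s\frac{(3ab)^{s+1}}{(s+1)!}\Big(a+\frac1b\Big)\le Ca(180ec_0)^s\le ae^{-32s}, \tag{A.7}
$$

provided that $c_0$ is a small enough absolute constant.

Let superscripts $\pm$ denote positive and negative parts. The measures $\delta_a+\rho^-+\eta^-$ and $\rho^++\eta^+$ have the same mass, which is at most $6^s$. Multiply each by $m/n=6^{-s}$, and place the remaining mass at zero. This defines probability measures $\nu_1$ and $\nu_0$, respectively, with

$$
\nu_1-\nu_0=6^{-s}(\kappa-\kappa*V_b).
$$

The Fourier transform of this difference vanishes on $[-b,b]$.

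Let $\varphi$ be the standard normal density, and put $f=\varphi-\varphi*V_{b/2}$. Then $(\nu_1-\nu_0)*\varphi=(\nu_1-\nu_0)*f$. The Fourier transform $\mathcal Ff$ vanishes on $[-b/2,b/2]$ and has Gaussian decay, so

$$
\|f\|_1\le C\{\|\mathcal Ff\|_2+\|(\mathcal Ff)'\|_2\}\le Ce^{-b^2/16}=Cp^{-25/4}.
$$

Since $V$ is a Schwartz function and $a\le c_0\sqrt{\log p}$, each $\nu_j$ has mass at most $p^{-6}$ outside $[-p,p]$ for large $p$. Move this mass to zero, keeping the same notation. For $p\ge p_0$ we then have

$$
\|(\nu_1-\nu_0)*\varphi\|_1\le p^{-5}. \tag{A.8}
$$

Let $\vartheta\in\mathbb R^n$ have independent coordinates with law $\nu_j$ under $\mathbb E_j$, and define

$$
d_i=\mathbb E_1(\vartheta_{[i]})_+-\mathbb E_0(\vartheta_{[i]})_+.
$$

*Proof of (i).* Under $\nu_1$, the number $N_a$ of draws from the component $\delta_a$ is binomial with mean $m$. Every other positive draw comes from $\eta^-$. Since sorting contracts $\ell_1$,

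$$
\mathbb E_1\sum_i\big|(\vartheta_{[i]})_+-a1\{i\le m\}\big|\le a\,\mathbb E|N_a-m|+m\int|x|\eta^-(x)\,dx.
$$

Under $\nu_0$, we have $\mathbb E_0\sum_i(\vartheta_{[i]})_+\le m\int|x|\eta^+(x)\,dx$. Now use $\mathbb E|N_a-m|\le\sqrt m$ and (A.7).

*Proof of (ii).* Let $J=(j_0,j_1]$, and let $u$ be admissible. Form a group of $|J|$ coordinates consisting of $u-j_0$ copies of the value $p$, the $n$ coordinates of $\vartheta$, and zeros. Sort this group into the ranks $J$.

The positive parts of $\vartheta_{[1]},\dots,\vartheta_{[n]}$ occupy the ranks $(u,u+n]$. Their negative parts occupy the ranks $(j_1-n,j_1]$, whatever the value of $u$. Switching from $\nu_0$ to $\nu_1$ therefore changes the expected contribution of the group to $g_v$ by $D(u)+\lambda$, where $\lambda$ does not depend on $u$.

Build such groups independently for all the $J_l$, with arbitrary admissible shifts $u_l$. Translate them by constants so that their order is fixed, and fill the remaining ranks with suitable constants. Under both resulting priors, $g_v$ lies within $p\|v\|_1$ of the same constant. By (A.8), the two data laws are within $p^{-4}$ of each other. Lemma A.2 and the bound $\|v\|_1\le12\sqrt p\,r(v)$ give

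$$
\Big|\sum_l\{D_l(u_l)+\lambda_l\}\Big|\le Cr(v).
$$

Apply this once with shifts maximizing every $D_l$ and once with shifts minimizing every $D_l$. Subtracting cancels the $\lambda_l$ and proves (ii). $\square$
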